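# Steiner networks on analytic spheres: the Hessian is always invertible only on the round one

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the terminals of a Steiner minimum tree move, the Steiner points can be updated to first order provided the Hessian of the total length is invertible. In the plane, the proof of invertibility rests on convexity. On the round sphere the length is not convex, and there are trees with 120° angles whose Hessian is positive semidefinite and singular. We prove that such a tree is never a local minimiser. Hence the Hessian is positive definite at every spherical Steiner minimum tree, whatever its size and number of terminals. The proof uses a fourth-order identity. This property characterises the round metrics among real-analytic metrics on the two-sphere: for every other one, some three-terminal Steiner minimum tree has a singular Hessian and admits no first-order update.

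**Keywords:** Steiner tree, perturbed networks, second variation, round sphere, cut locus

## 1. Introduction

A Steiner minimum tree (SMT) is a shortest network joining a finite set of terminals. It may branch at additional nodes, called Steiner points. Such trees are expensive to compute, so after a small change in the terminals one would rather adjust a known tree than start again. Rosenberg, Ye and Anderson (2026) do this in the plane. Their update inverts the Hessian of the length with respect to the Steiner points, and their central theorem says that this Hessian is nonsingular at every SMT. They list non-planar surfaces as a direction for further work.

In this paper we ask on which surfaces that theorem remains true. The first case to consider is a topological sphere, since long-range networks are laid on one. In the plane, each edge contributes a positive semidefinite term to the Hessian. On the round sphere, each edge between two Steiner points contributes an indefinite term. Minimality still makes the sum semidefinite, but gives no evident reason why its least eigenvalue cannot reach zero. For the related problem of minimising mean squared distance on a round sphere, it can (Eltzner and Huckemann, 2019).

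The closest earlier result, apart from that of Rosenberg et al., is due to Ivanov and Tuzhilin (2015, Lemma 4.11). They obtain nonsingularity and analytic dependence on the terminals in $\mathbb R^d$. Spherical Steiner trees were studied by Cockayne (1972), Dolan et al. (1991) and Weng (2001), and Liu (2026) gives calibration arguments inside small geodesic balls. Wang (2021) uses the second variation to compute the index of closed networks on the sphere. For analytic manifolds, Basok et al. (2018, Theorem 5) take the finiteness of locally minimal realisations as a hypothesis. We know of no earlier nonsingularity theorem for unrestricted Steiner trees in positive curvature.

Our main result, which combines Theorems 6 and 10, is the following.

> *For a real-analytic Riemannian metric on the two-sphere, the Hessian is nonsingular at every SMT that has a Steiner point if and only if the curvature is constant.*

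Thus the planar theorem holds on a perfect globe and fails on every ellipsoid that is not a sphere. On the round sphere we also obtain the first-order update formula, the finiteness of the set of SMTs on three or more terminals, and an exact test for local minimality in terms of edge lengths.

Section 2 formulates the problem and Section 3 contains the results and proofs. Section 4 gives worked examples, and Section 5 concludes.

## 2. Background and Problem Formulation

### 2.1 Steiner Minimum Trees on a Surface

Let $M$ be a closed connected Riemannian surface with distance $d$, and let $T$ be a set of $n\ge3$ distinct terminals in $M$.

**Problem 1 (Steiner tree problem).** Find a connected network of least length that contains $T$.

A solution exists and is a tree $(T\cup S,\mathcal E)$ whose edges are minimising geodesics. It has the same local properties as in the plane (Ivanov and Tuzhilin, 1994):

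- **P1.** The set $S$ of Steiner points has at most $n-2$ elements.
- **P2.** Every Steiner point has degree three.
- **P3.** The edges at a Steiner point meet at 120°.

A *topology* is an abstract tree on $T\cup S$ satisfying P2. It is *full* if every terminal is a leaf. Cutting a tree at its terminals splits it into *full components*.

### 2.2 The Perturbed Problem

Fix a topology with $S\ne\emptyset$. Let $p_v$ be the position of node $v$, and collect the terminal positions in $t$ and the Steiner positions in $s$. The cost is

$$J(t,s)=\sum_{vw\in\mathcal E}d(p_v,p_w).$$

Edges between two terminals do not involve $s$, and we omit them from $J$. A placement is *proper* if no edge has length zero. The Steiner points of an SMT form a proper minimiser $\bar s$ of $J(\bar t,\cdot)$. In normal coordinates at $(\bar t,\bar s)$, write

$$H=\frac{\partial^2J}{\partial s^2},\qquad J_{ts}=\frac{\partial^2J}{\partial t\,\partial s}.$$

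**Problem 2 (Perturbed problem).** Determine whether $H$ is nonsingular at every SMT in $M$, so that the Steiner points can be updated by $\delta s=X\delta t+o(\|\delta t\|)$ for some matrix $X$.

These derivatives exist, by the following standard observation.

**Lemma 3.** *At a proper local minimiser of $J(\bar t,\cdot)$, no Steiner point lies in the cut locus of a neighbour. Hence $J$ is smooth near $(\bar t,\bar s)$, and P3 holds.*

*Proof.* Move one Steiner point $x$ to $\exp_x(\pm\xi)$. Each of its three edge lengths is semiconcave near $x$, so has second difference at most $c|\xi|^2$. By minimality, each then has second difference at least $-2c|\xi|^2$. A lower bound of this form passes to the squared length. At a cut point, however, the second differences of the squared distance divided by $|\xi|^2$ are unbounded below (Cordero-Erausquin et al., 2001, Proposition 2.5). Finally, the vanishing of the gradient gives P3. ∎

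## 3. Main Results

We first describe the Hessian on the round sphere. We then prove that it is invertible and draw the consequences, before turning to other metrics.

### 3.1 The Cost Function and its Second Variation

Let $M=\mathbb S^2\subset\mathbb R^3$ be the unit sphere. Consider a full topology and a critical point of $J(\bar t,\cdot)$ with edge lengths $\ell_e\in(0,\pi)$. For an edge $e$ at a node $v$, let $u_{ve}$ be the unit tangent at $p_v$ pointing along $e$. Let $m_{ve}=p_v\times u_{ve}$ be the *pole* of the edge. If $e=vw$, then $m_{we}=-m_{ve}$.

A *field* $F$ consists of functions $F_{ve}\in H^1(0,\ell_e)$ satisfying $F_{we}(x)=-F_{ve}(\ell_e-x)$ for $e=vw$. When no argument is shown, $F_{ve}$ and $F'_{ve}$ denote the value and slope at $x=0$. A field is

- *balanced* if $\sum_{e\ni v}F_{ve}=0$ at every node, which includes vanishing at the terminals;
- *sinusoidal* if $F''=-F$ on every edge.

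Since $0<\ell_e<\pi$, any end values determine a unique sinusoidal field. Define

$$Q(F,G)=\sum_e\int_0^{\ell_e}(F'G'-FG)\,dx .$$

If $F$ is sinusoidal, integration by parts gives

$$Q(F,G)=-\sum_v\sum_{e\ni v}F'_{ve}\,G_{ve}. \tag{1}$$

Let $a=(a_v)$ be a tangent displacement of the Steiner points, with $a_v=0$ at the terminals. Let $f^a$ be the sinusoidal field with end values $f^a_{ve}=-\langle m_{ve},a_v\rangle$. By P3, the map $a\mapsto f^a$ is a bijection onto the balanced sinusoidal fields. The second variation formula for geodesics, summed over the edges, reads

$$H(a,a)=Q(f^a,f^a). \tag{2}$$

At each Steiner point $v$ we number the edges $j=1,2,3$. By (1) and (2), $a\in\ker H$ exactly when the three slopes of $f^a$ agree at every Steiner point. We then denote their common value at $v$ by $g_v$.

### 3.2 Invertibility on the Round Sphere

We need two lemmas. The first gives a sign for null vectors.

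**Lemma 4.** *Suppose $H$ is positive semidefinite, $a\in\ker H$ and $f=f^a$. Then $g_vf_{v1}f_{v2}f_{v3}\ge0$ at every Steiner point $v$.*

*Proof.* Removing $v$ leaves three branches. Multiply $f$ by the constants $f_{v2}$, $-f_{v1}$ and $0$ on these branches, respectively. The resulting field $G$ is balanced and sinusoidal, and its slopes agree at every Steiner point other than $v$. By (1) and (2),

$$0\le Q(G,G)=-g_v\,(f_{v2}^2f_{v1}+f_{v1}^2f_{v2})=g_vf_{v1}f_{v2}f_{v3}.\qquad∎$$

The second describes a rigidly rotated junction. At a Steiner point with position $p$, identify $p^\perp$ with $\mathbb C$ so that $iz=p\times z$ and the tangents $u_j$ are the cube roots of unity. Then $m_j=iu_j$ and $\bar u_j^2=u_j$. For $z,\hat z\in\mathbb C$ we have

$$\sum_j\operatorname{Re}(z\bar u_j)\operatorname{Im}(\hat zu_j)=\tfrac32\operatorname{Im}(z\hat z),\qquad \operatorname{Re}(z^3)=4\prod_j\operatorname{Re}(z\bar u_j). \tag{3}$$

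**Lemma 5.** *For $R\in SO(3)$ near the identity there are $\zeta\in\mathbb C$ and $\gamma\in\mathbb R$, smooth in $R$ and zero at $R=I$, such that*

$$\langle Rm_j,p\rangle=\operatorname{Re}(\zeta\bar u_j),$$

$$\langle Rm_j,u_j\rangle=\gamma+\tfrac14\operatorname{Im}\big((1-i\gamma)\zeta^2u_j\big)+O(\|R-I\|^4).$$

*Proof.* By real linearity there are $A,B,\zeta\in\mathbb C$ with

$$R(iz)=i(Az+B\bar z)+\operatorname{Re}(\zeta\bar z)\,p\qquad(z\in\mathbb C).$$

This gives the first formula. Comparing the coefficients of $\bar z^2$ and $|z|^2$ in $|R(iz)|^2=|z|^2$ yields

$$\bar AB=-\zeta^2/4,\qquad |A|^2+|B|^2+|\zeta|^2/2=1.$$

Put $\gamma=-\operatorname{Im}A$. Then

$$\langle Rm_j,u_j\rangle=\gamma-\operatorname{Im}(Bu_j)=\gamma+\tfrac14\operatorname{Im}(\zeta^2u_j/\bar A).$$

Since $|A|=1+O(\|R-I\|^2)$, we have $1/\bar A=1-i\gamma+O(\|R-I\|^2)$. The second formula follows. ∎

**Theorem 6.** *On the round sphere, for any terminals and any topology, $H$ is positive definite at every proper local minimiser of $J(\bar t,\cdot)$. In particular, it is positive definite at every SMT that has a Steiner point.*

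*Proof.* Different full components involve disjoint variables, so we may assume that the topology is full. By Lemma 3, the setting of Section 3.1 applies. Minimality makes $H$ positive semidefinite. Suppose that $0\ne a\in\ker H$, and put $f=f^a$.

In Part a) we choose a curve tangent to $a$ along which $J$ is constant to third order. In Part b) we follow the poles of the edges along it. In Part c) we show that the fourth-order term is negative.

*Part a)* Work in normal coordinates at $\bar s$, and let $C$ be the symmetric trilinear form of third derivatives of $J$ in $s$. Minimality gives $C(a',a',a')=0$ for all $a'\in\ker H$. By polarisation, $C$ vanishes whenever all three arguments lie in $\ker H$. Hence there is a vector $b$ with $Hb=-\frac12C(a,a,\cdot)$.

Along $s(\varepsilon)=\varepsilon a+\varepsilon^2b$ we then have, for some vector $r$,

$$\nabla J=\varepsilon^3r+O(\varepsilon^4),\qquad J=J(\bar t,\bar s)+\tfrac14\langle r,a\rangle\varepsilon^4+O(\varepsilon^5). \tag{4}$$

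*Part b)* A tilde marks quantities of the placement $s(\varepsilon)$. Define

$$F_{ve}(x)=\langle\tilde m_{ve},\;p_v\cos x+u_{ve}\sin x\rangle .$$

This is a sinusoidal field on the unperturbed tree, smooth in $\varepsilon$ and zero at $\varepsilon=0$. It vanishes at the terminals, because they do not move. Differentiating $\langle\tilde m_{ve},\tilde p_v\rangle=0$ at $\varepsilon=0$ shows that

$$F=\varepsilon f+\varepsilon^2h+O(\varepsilon^3)$$

for some sinusoidal field $h$.

Fix a Steiner point $v$. Let $R$ be the rotation taking $(p_v,u_1)$ to $(\tilde p_v,\tilde u_1)$, and write $\tilde u_j=R(e^{i\theta_j}u_j)$ with $\theta_1=0$. The gradient of $J$ at $v$ is $-\sum_j\tilde u_j$, which is $O(\varepsilon^3)$. Since $iu_2$ and $iu_3$ are linearly independent over $\mathbb R$, it follows that $\theta_j=\varepsilon^3\vartheta_j+O(\varepsilon^4)$ for some numbers $\vartheta_j$. Therefore

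$$r_v=-\sum_j\vartheta_jm_j,\qquad \langle r_v,a_v\rangle=\sum_j\vartheta_jf_{vj}. \tag{5}$$

Also $\tilde m_j=R(e^{i\theta_j}m_j)=Rm_j-\varepsilon^3\vartheta_ju_j+O(\varepsilon^4)$. Lemma 5 now gives

$$F_{vj}=\operatorname{Re}(\zeta_v\bar u_j)+O(\varepsilon^4), \tag{6}$$

$$F'_{vj}=\gamma_v+\tfrac14\operatorname{Im}\big((1-i\gamma_v)\zeta_v^2u_j\big)-\varepsilon^3\vartheta_j+O(\varepsilon^4). \tag{7}$$

Write $\zeta_v=\varepsilon z_v+\varepsilon^2\hat z_v+O(\varepsilon^3)$. At first order, (6) and (7) give $f_{vj}=\operatorname{Re}(z_v\bar u_j)$ and $\gamma_v=\varepsilon g_v+O(\varepsilon^2)$. At second order they give

$$h_{vj}=\operatorname{Re}(\hat z_v\bar u_j),\qquad h'_{vj}=c_v+\tfrac14\operatorname{Im}(z_v^2u_j), \tag{8}$$

with $c_v$ independent of $j$. Thus $h$ is balanced. With sums over $v$ now running over the Steiner points, (1) and (3) yield

$$Q(h,h)=-\tfrac38\sum_v\operatorname{Im}(z_v^2\hat z_v). \tag{9}$$

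Since $a\ne0$, some $z_v$ is nonzero. The three numbers $\operatorname{Im}(z_v^2u_j)$ then sum to zero and are not all zero, so the slopes of $h$ at $v$ do not all agree. The displacement corresponding to $h$ therefore lies outside $\ker H$. As $H$ is semidefinite, $Q(h,h)>0$.

*Part c)* We evaluate $Q(f,F)$ by (1) in both orders. The slopes of $f$ agree at each Steiner point, so (6) gives

$$Q(f,F)=-\sum_vg_v\sum_jF_{vj}=O(\varepsilon^4).$$

On the other hand, $f$ is balanced, so (7), (3) and (5) give

$$Q(F,f)=\varepsilon^3\langle r,a\rangle-\tfrac38\sum_v\operatorname{Im}\big((1-i\gamma_v)\zeta_v^2z_v\big)+O(\varepsilon^4).$$

Comparing the coefficients of $\varepsilon^3$, we find

$$\langle r,a\rangle=\tfrac34\sum_v\operatorname{Im}(z_v^2\hat z_v)-\tfrac38\sum_vg_v\operatorname{Re}(z_v^3).$$

By (9) and (3), this is the identity

$$\langle r,a\rangle=-2\,Q(h,h)-\tfrac32\sum_vg_vf_{v1}f_{v2}f_{v3}. \tag{10}$$

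The first term is negative by Part b), and the second is nonpositive by Lemma 4. By (4), $\bar s$ is not a local minimiser, which is a contradiction. ∎

### 3.3 First-Order Algorithm and Further Consequences

**Theorem 7 (First-order approximation on the sphere).** *Let $\bar s$ be a proper local minimiser of $J(\bar t,\cdot)$ on the round sphere. For $t$ near $\bar t$, the function $J(t,\cdot)$ has exactly one critical point $s(t)$ near $\bar s$. It is a strict local minimiser, is analytic in $t$, and satisfies*

$$\delta s=-H^{-1}J_{ts}\,\delta t+O(\|\delta t\|^2).$$

*If $\bar s$ is the unique global minimiser for its topology, then so is $s(t)$ for $t$ near $\bar t$.*

In the last case the formula tracks the SMT whenever the optimal topology is unchanged.

*Proof.* Apply the analytic implicit function theorem to $\partial J/\partial s=0$, using Lemma 3 and Theorem 6. For the last claim, compactness forces the global minimisers to converge to $\bar s$ as $t\to\bar t$. ∎

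**Corollary 8.** *On the round sphere, each topology has finitely many proper local minimisers for given terminals. Every set of $n\ge3$ distinct terminals has finitely many SMTs.*

*Proof.* The critical placements in which the edges at Steiner points have lengths in $(0,\pi)$ form a semialgebraic set. This set has finitely many connected components. By Theorem 6, each proper local minimiser is an isolated point of it.

By P1 there are finitely many topologies. An SMT is determined by its topology and placement unless an edge joins antipodal terminals. Such an edge cannot occur: after deleting it, a third terminal could be joined to the endpoint in the other part by an arc shorter than $\pi$. ∎

Because the borderline case is now decided, local minimality has an exact test. Regard a tree as a metric graph, and let $\mu$ be its *spectral gap*. This is the least positive eigenvalue of $-g''=\lambda g$, for continuous functions $g$ whose outgoing derivatives sum to zero at each node.

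**Corollary 9.** *A full tree on the unit sphere with at least one Steiner point, 120° angles and edge lengths in $(0,\pi)$ is a local minimiser if and only if $\mu>1$. Consequently, in an SMT on $n\ge3$ terminals, every path within a full component is shorter than $\pi$.*

*Proof.* A balanced field is the sum of a balanced sinusoidal field and a field vanishing at all nodes. These summands are $Q$-orthogonal by (1), and $Q$ is positive definite on fields of the second kind because $\ell_e<\pi$. Hence $H$ is positive definite exactly when the minimum of $\int F'^2/\int F^2$ over nonzero balanced fields exceeds $1$.

The eigenfields of this quotient are the balanced solutions of $-F''=\lambda F$ with equal slopes at each node. Here $\lambda>0$, since an edgewise constant balanced field on a tree is zero. The maps $g=F'$ and $F=-g'/\lambda$ match these eigenfields with the nonconstant eigenfunctions above. This duality is standard for metric graphs (Fulling et al., 2007). The minimum is therefore $\mu$, and Theorem 6 gives the first claim.

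For a path of length $\Delta$ between two terminals, take $F=\sin(\pi x/\Delta)$ along the path and $F=0$ elsewhere. This field is balanced, which gives the known bound $\mu\le\pi^2/\Delta^2$ (Rohleder, 2017). Hence $\Delta<\pi$. Components consisting of a single edge were treated in Corollary 8. ∎

### 3.4 Spheres That Are Not Round

**Theorem 10.** *Let $M$ be a two-sphere with a real-analytic metric of nonconstant curvature. Then some three terminals have an SMT with a Steiner point $\bar s$ at which $H$ is singular.*

*Moreover, there is $c>0$ such that, when one terminal is moved a sufficiently small distance $\tau$ in a suitable direction, every minimiser of the new cost lies at distance at least $c\tau^{1/3}$ from $\bar s$.*

We use two classical results.

- If every point of a Riemannian two-sphere has a one-point cut locus, then the curvature is constant (Green, 1963).
- On a real-analytic two-sphere, the cut locus of a point $p$ is a point or a finite tree. In the second case, each leaf is joined to $p$ by exactly one minimising geodesic (Myers, 1935).

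The idea is to split $p$ into two nearby terminals. The positions of the third terminal that give several minimisers then approximate the cut locus of $p$. If all Hessians were nonsingular, this set could not come to an end, whereas the cut locus ends at a leaf. Part b) below adapts the argument of Klingenberg (1959) for nearest cut points.

*Proof. Part a): construction.* Choose $p$ whose cut locus has a leaf $y_0$. Let $\Gamma$ be the minimising geodesic from $p$ to $y_0$, with initial direction $u_0$ and final direction $\xi_0$. Let $\nu$ be a unit normal to $u_0$. For small $\eta>0$, put $t_\pm=\exp_p(\pm\eta\nu)$ and

$$J_y(x)=d(x,t_+)+d(x,t_-)+d(x,y),\qquad W(y)=\min_xJ_y(x).$$

Each minimiser of $J_y$ gives an SMT of $\{t_+,t_-,y\}$. We have $J_y(p)=d(p,y)+2\eta$ and $J_y(x)\ge d(x,p)+d(p,y)-2\eta$. Hence all minimisers lie within $4\eta$ of $p$, and

$$|W(y)-d(p,y)|\le2\eta. \tag{11}$$

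Take coordinates $\varphi_1,\varphi_2$ near $y_0$ with $d\varphi_1(\xi_0)>0$ and $d\varphi_2(\xi_0)>0$. Take a small closed topological disc $D$ around $y_0$ whose boundary meets the cut locus in a single point $y_1$.

Since $\Gamma$ is unique, minimising geodesics with endpoints near $p$ and $y_0$ are $C^1$-close to it. So for $D$ and $\eta$ small, every minimising geodesic from a point within $4\eta$ of $p$ to a point of $D$ has two properties:

1. its initial direction is within 10° of $u_0$, in normal coordinates at $p$;
2. both $d\varphi_1$ and $d\varphi_2$ are positive on its final direction.

One of the two coordinates, which we call $\varphi$, satisfies $\varphi(y_0)\ne\varphi(y_1)$.

Let $y\in D$. By property 1, the geodesics from $t_\pm$ to the other two terminals meet at less than 120°. Thus no terminal minimises $J_y$, and Lemma 3 applies to every minimiser.

Suppose, for a contradiction, that all these minimisers have nonsingular Hessians, for all small $\eta$. Let $\Sigma_\eta$ be the set of $y\in D$ for which $J_y$ has more than one minimiser.

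*Part b): the extreme values of $\varphi$ on $\Sigma_\eta$ are attained on $\partial D$.* For $y\in D$ the minimisers are isolated, so there are finitely many, say $x_1,\dots,x_q$. The implicit function theorem continues them to nearby positions of the third terminal, and compactness excludes any other minimisers there. Locally, therefore, $W=\min_iW_i$ with each $W_i$ smooth. The gradient $\xi_i=\nabla W_i(y)$ is the final direction of the geodesic from $x_i$ to $y$. It follows that $\Sigma_\eta$ is compact, and that $W$ is smooth with unit gradient on $D\setminus\Sigma_\eta$.

The $\xi_i$ are distinct. Otherwise two minimisers would lie on one minimising geodesic ending at $y$. On the segment between them $d(\cdot,y)$ is affine, and $d(\cdot,t_\pm)$ are convex because $\eta$ is small. The whole segment would then consist of minimisers.

Now let $y\in\Sigma_\eta$ be interior to $D$. By property 2, the $\xi_i$ lie in the open half-plane $d\varphi>0$. Number them in angular order.

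- The set $W_1=W_q$ is a smooth curve through $y$, tangent to $\xi_1+\xi_q$. In this direction $W_1$ and $W_q$ have strictly smaller derivatives than every other $W_i$. So an initial arc in this direction lies in $\Sigma_\eta$, and $\varphi$ increases along it.
- In the same way, an initial arc of $W_1=W_2$ in the direction $-(\xi_1+\xi_2)$ lies in $\Sigma_\eta$, and $\varphi$ decreases along it.

Hence $y$ is neither a maximum nor a minimum of $\varphi$ on $\Sigma_\eta$.

*Part c): as $\eta\to0$, every limit point of the sets $\Sigma_\eta$ is a cut point of $p$.* Suppose that $y_\eta\to y\in D$ along a sequence, with $y$ outside the cut locus. Let $u$ be the initial direction from $p$ to $y$. The functions

$$z\mapsto\eta^{-1}\big(J_{y_\eta}(\exp_p\eta z)-d(p,y_\eta)\big)$$

converge to $|z-\nu|+|z+\nu|-\langle u,z\rangle$. The convergence is uniform on bounded sets, and is locally in $C^2$ away from $\pm\nu$.

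The limit is convex and coercive. It is not minimised at $\pm\nu$, by the angle condition. Nor is it minimised elsewhere on the line $\mathbb R\nu$, since $\langle u,u_0\rangle>0$. Off that line its Hessian is positive definite, so it has a unique, nondegenerate minimiser. The rescaled minimisers of $J_{y_\eta}$ therefore eventually lie in a ball on which the rescaled cost is strictly convex. Thus $y_\eta\notin\Sigma_\eta$ for small $\eta$.

*Part d): there are points $y_\eta\in\Sigma_\eta$ tending to $y_0$.* Otherwise, along a sequence $\eta\to0$, a fixed closed ball of radius $\rho$ about $y_0$ lies in $D\setminus\Sigma_\eta$. Following $\nabla W$ from $y_0$ for time $\rho$ gives a point within distance $\rho$ at which $W=W(y_0)+\rho$. By (11), a limit $y'$ of these points satisfies

$$d(y_0,y')\le\rho,\qquad d(p,y')=d(p,y_0)+\rho.$$

Then $\Gamma$ extends as a minimising geodesic past its cut point $y_0$, which is impossible.

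By Part b), $\varphi(y_\eta)$ lies between two values of $\varphi$ on $\Sigma_\eta\cap\partial D$. By Part c), both values tend to $\varphi(y_1)$. Hence $\varphi(y_0)=\varphi(y_1)$. This contradiction proves the first assertion.

*Part e): the displacement.* Let $0\ne a\in\ker H$ at the singular minimiser, and choose an edge not parallel to $a$. By Lemma 3, its terminal can be moved with a unit velocity $\dot t$ that turns the edge about $\bar s$ at a nonzero rate. Then $\beta=\langle a,J_{ts}\dot t\rangle\ne0$.

Minimisers outside a fixed small neighbourhood of $\bar s$ satisfy the claimed bound for small $\tau$. A minimiser inside it, at distance $\sigma=\|\delta s\|$, satisfies

$$0=H\delta s+\tau J_{ts}\dot t+\tfrac12C(\delta s,\delta s,\cdot)+O(\sigma^3+\tau\sigma+\tau^2),$$

where $C$ again denotes the third derivative. So $\delta s$ lies within $O(\tau+\sigma^2)$ of $\ker H$. As in Part a) of Theorem 6, minimality makes $C$ vanish on $\ker H$. Pairing with $a$ gives $\tau\beta=O(\sigma^3+\tau\sigma+\tau^2)$, and hence $\sigma\ge c\tau^{1/3}$. ∎

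## 4. Examples

### 4.1 Example 1: A singular tripod

We check (10) against a direct expansion. On the unit sphere, take a 120° tripod with legs $\pi/4$, $\pi/4$ and $\pi-\arctan2$. A sinusoidal field vanishing at the terminals has $f_j=-f'_j\tan\ell_j$. The common slope $g=1$ gives the balanced values $(-1,-1,2)$, so $H$ is singular.

With $u_3=1$ we have $z=2$. By (8), after subtracting a multiple of $f$, the slopes of $h$ are $\sqrt3/2$, $-\sqrt3/2$ and $0$. Thus $Q(h,h)=3/2$ and $gf_1f_2f_3=2$. The cubic term in the null direction vanishes by symmetry, so (4) and (10) predict a change in length of $-\frac32\varepsilon^4$.

Now use normal coordinates $(x,y)$ with the $x$-axis along the long leg. The spherical cosine law gives

$$J-J(\bar t,\bar s)=\tfrac34x^2+\tfrac98xy^2+\tfrac{21}{64}y^4+O(|x|^3+x^2y^2+|y|^5).$$

The Hessian is positive semidefinite, and $J$ increases initially along every straight line through the origin. On the parabola $x=-\frac34y^2$, however, the leading term is $-\frac3{32}y^4$. Since $|y|=2|\varepsilon|$ to first order, this agrees with the prediction.

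### 4.2 Example 2: Long trees in small regions

Confining the terminals to a small cap does not restore convexity. Follow geodesic segments of a small length $\rho$, turning left by 60° after each. The corners form an orbit of a rotation and lie on a circle of radius $O(\rho)$. Put terminals at the two ends of the path, and attach a short outward edge with a terminal at each corner.

This self-crossing tree is a critical point of $J$. Once the path is longer than $\pi$, the proof of Corollary 9 shows that $H$ has a negative eigenvalue, however small $\rho$ is.

### 4.3 Limits of the results

Example 1 shows that Theorem 6 needs local minimality: the angle condition and semidefiniteness together are not enough. The constant $\pi$ in Corollary 9 is sharp. To see this, place one terminal at distance just below $\pi$ from $p$, and the other two at $t_\pm$ as in Theorem 10. For small $\eta$ the SMT is full, by the angle argument in Part a) of that proof.

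Theorem 7 is local. It gives no uniform step size, and it does not detect a jump of the optimum to another topology or another local minimiser.

## 5. Conclusion and future work

The Hessian of a shortest network remains invertible on the round sphere, because any null direction of a semidefinite Hessian allows the tree to be shortened at third or fourth order. No other real-analytic metric on the two-sphere has this property.

Several questions remain open. Our proof of Theorem 10 uses analyticity to control the cut locus, and we do not know whether smoothness suffices. Lemma 5 is two-dimensional, so round spheres of higher dimension need a different argument. It would also be useful to know whether the sign of (10) persists when edges carry different costs per unit length.
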